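# A direct proof of the maximal monotonicity of BO-maximal bifunctions convex and lower semicontinuous in the second variable, in reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alizadeh and Hadjisavvas showed that, in a reflexive Banach space, a BO-maximal monotone bifunction that is convex and lower semicontinuous in its second variable is maximal monotone. A short proof of this theorem is given under the same hypotheses. It uses only the representation of a convex function by its affine minorants and one separation of convex sets. No maximality criterion for representative functions and no surjectivity theorem is needed. In the same setting, the argument also gives their characterization of BO-maximality by convex perturbations, without the sum theorem for maximal monotone operators.

**Keywords:** Monotone bifunction; BO-maximality; Maximal monotone operator; Separation theorem

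**AMS Subject Classification:** 47H05; 47H04; 90C33

## 1. Introduction

Let $X$ be a real Banach space. A bifunction $F$ on $X$ is monotone when $F(x,y)\le -F(y,x)$ for all $x,y$. It then induces a monotone operator $A^F:X\rightrightarrows X^*$ through

$$A^F(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le F(x,y),\ \forall y\in X\}. \tag{1}$$

Blum and Oettli [3], working on equilibrium problems, proposed a maximality condition on $F$ that is now called BO-maximality. One would like to know when it forces $A^F$ to be maximal monotone.

Suppose that $X$ is reflexive and that $F$ is convex and lower semicontinuous (lsc) in its second variable. For bifunctions on a closed convex set that vanish on the diagonal, the implication is due to Aït Mansour, Chbani and Riahi [1]; see also [7]. Boţ and Grad [5] gave an easier proof using representative functions. Alizadeh and Hadjisavvas [2, Theorem 3.5] adapted that proof to extended-valued bifunctions, with no condition on the domain and without requiring $F(x,x)=0$. This is the theorem proved here.

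The proofs in [2, 5] have two stages. First, two transforms of $F$ are used to construct a proper convex lsc function $h$ on $X\times X^*$. One checks that both $h$ and its conjugate majorize the duality product, and that equality holds exactly on the graph of $A^F$. Second, one invokes the maximality criterion of Burachik and Svaiter [6] (see also [9]). The proof of this criterion in [6] uses Asplund's renorming, the existence of a minimizer, the subdifferential sum rule and Rockafellar's characterization of maximality by surjectivity.

We replace both stages by one separation argument, applied to the affine minorants of the functions $F(y,\cdot)$. The coefficients of the separating hyperplane satisfy the premise in the definition of BO-maximality, and the theorem follows at once. Lemma 2.3 and Theorem 3.1, with the elementary remarks preceding them, contain the whole proof.

The ingredients have a history. The use of convex duality against $\frac12\|x\|^2+\frac12\|x^*\|^2$ is taken from the proof of Rockafellar's characterization by Simons and Zălinescu [11], which is the closest argument to ours; see also [4, 6, 10]. The double sum in (5) below is a classical way of exploiting monotonicity, used for bifunctions in [3]. Our contribution is to apply these devices directly to $F$, so that no representative function has to be constructed or identified.

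We need two standard facts of convex analysis, for which [12] is a general reference.

**(A)** A proper convex lsc function on a normed space is the supremum of its continuous affine minorants.

**(B)** Let $E$ be a normed space, $p:E\to\mathbb R\cup\{+\infty\}$ a convex function, and $K\subseteq E\times\mathbb R$ a convex set with $a\le p(w)$ for all $(w,a)\in K$. Suppose that $p$ is finite and continuous at $w_0$ for some $(w_0,a_0)\in K$. Then there is a continuous affine function $\ell\le p$ with $a\le\ell(w)$ for all $(w,a)\in K$.

Fact (B) is the Hahn–Banach separation theorem. Indeed, the interior of $\operatorname{epi}p$ is nonempty and misses $K$, so a closed hyperplane separates $K$ from $\operatorname{epi}p$. Since $w_0\in\operatorname{int}(\operatorname{dom}p)$, the hyperplane is not vertical, and it is the graph of the required $\ell$.

All spaces carry their norm topologies. We write $\operatorname{co}$ for the convex hull, $\operatorname{gr}$ for the graph, and

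$$q(x,x^*)=\tfrac12\|x\|^2+\tfrac12\|x^*\|^2 .$$

This function is convex and continuous on $X\times X^*$, and

$$q(x,x^*)\ge\|x\|\,\|x^*\|\ge-\langle x^*,x\rangle . \tag{2}$$

## 2. Monotone bifunctions and their affine minorants

The terminology is that of [2].

**Definition 2.1:** A *normal bifunction* is a map $F:X\times X\to[-\infty,+\infty]$ for which there is a nonempty set $D(F)\subseteq X$ such that $F(x,y)=-\infty$ exactly when $x\notin D(F)$. A *monotone bifunction* is a normal bifunction with $F(x,y)\le-F(y,x)$ for all $x,y\in X$.

**Definition 2.2:** A monotone bifunction $F$ is *BO-maximal monotone* if every $(x,x^*)\in X\times X^*$ satisfying

$$F(y,x)+\langle x^*,y-x\rangle\le0,\quad\forall y\in X \tag{3}$$

belongs to $\operatorname{gr}A^F$. It is *maximal monotone* if the operator $A^F$ is.

**Remark 1:** Let $F$ be monotone. Then $F$ is finite on $D(F)\times D(F)$, so $F(y,\cdot)$ is proper for $y\in D(F)$. If $x^*\in A^F(x)$, taking $y=x$ in (1) gives $F(x,x)\ge0$, and hence $x\in D(F)$. If also $y^*\in A^F(y)$, then

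$$\langle x^*,y-x\rangle\le F(x,y)\le-F(y,x)\le\langle y^*,y-x\rangle,$$

so $A^F$ is monotone.

**Remark 2:** Any $(z,z^*)\in X\times X^*$ can be moved to the origin by passing to

$$G(x,y)=F(x+z,y+z)-\langle z^*,y-x\rangle .$$

This preserves normality, monotonicity, and convexity and lower semicontinuity in the second variable. Both $\operatorname{gr}A^F$ and the set of solutions of (3) are translated by $-(z,z^*)$, so BO-maximality is preserved too.

The following lemma requires no maximality assumption.

**Lemma 2.3:** *Let $F$ be a monotone bifunction on a reflexive space $X$, with $F(y,\cdot)$ convex and lsc for each $y\in D(F)$. Then there exists $(x,x^*)\in X\times X^*$ such that*

$$F(y,x)+\langle x^*,y\rangle+q(x,x^*)\le0,\quad\forall y\in X. \tag{4}$$

**Proof:** By (A), the set

$$M=\{(y,y^*,a)\in D(F)\times X^*\times\mathbb R:\ \langle y^*,\cdot\rangle+a\le F(y,\cdot)\}$$

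is nonempty. If $(y,y^*,a)=\sum_i\lambda_i(y_i,y_i^*,a_i)$ is a convex combination of elements of $M$, then

$$\langle y^*,y\rangle+a=\sum_{i,j}\lambda_i\lambda_j\big(\langle y_i^*,y_j\rangle+a_i\big)\le\sum_{i,j}\lambda_i\lambda_jF(y_i,y_j)\le0, \tag{5}$$

because $F(y_i,y_j)+F(y_j,y_i)\le0$. Hence $a\le q(y,y^*)$ on $\operatorname{co}M$, by (2).

By (B) there is a continuous affine function $\ell\le q$ with $a\le\ell(y,y^*)$ on $M$. Since $X$ is reflexive, we can write

$$\ell(y,y^*)=-\langle x^*,y\rangle-\langle y^*,x\rangle-c$$

with $x\in X$, $x^*\in X^*$ and $c\in\mathbb R$. The inequality $\ell\le q$ means that

$$c\ge\sup_{y\in X}\big(-\langle x^*,y\rangle-\tfrac12\|y\|^2\big)+\sup_{y^*\in X^*}\big(-\langle y^*,x\rangle-\tfrac12\|y^*\|^2\big)=q(x,x^*). \tag{6}$$

The inequality $a\le\ell(y,y^*)$ therefore gives

$$\big(\langle y^*,x\rangle+a\big)+\langle x^*,y\rangle+q(x,x^*)\le0,\quad\forall(y,y^*,a)\in M.$$

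For fixed $y\in D(F)$, the supremum of the term in parentheses is $F(y,x)$, by (A). This proves (4) for $y\in D(F)$. For all other $y$, its left-hand side is $-\infty$. $\square$

## 3. From BO-maximality to maximal monotonicity

We can now prove [2, Theorem 3.5].

**Theorem 3.1:** *Let $F$ be a BO-maximal monotone bifunction on a reflexive space $X$, with $F(y,\cdot)$ convex and lsc for each $y\in D(F)$. Then $A^F$ is a maximal monotone operator.*

**Proof:** Let $(z,z^*)$ satisfy $\langle u^*-z^*,u-z\rangle\ge0$ for all $(u,u^*)\in\operatorname{gr}A^F$. We must show that $(z,z^*)\in\operatorname{gr}A^F$, and by Remark 2 we may assume that $(z,z^*)=(0,0)$.

Take $(x,x^*)$ from Lemma 2.3. By (2), inequality (4) implies (3), so $(x,x^*)\in\operatorname{gr}A^F$. Hence $F(x,x)\ge0$ and $\langle x^*,x\rangle\ge0$. But (4) with $y=x$ reads

$$F(x,x)+\langle x^*,x\rangle+q(x,x^*)\le0 .$$

All three terms are nonnegative, so $q(x,x^*)=0$. Thus $(0,0)=(x,x^*)\in\operatorname{gr}A^F$. $\square$

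As in [2], the set $D(F)$ is not assumed closed or convex, and $F$ is not assumed to vanish on the diagonal. Reflexivity was used only to write down $\ell$.

**Remark 3:** The two Fitzpatrick transforms of [2], adapted from [5], are

$$\varphi_F(x,x^*)=\sup_{y\in X}\big(\langle x^*,y\rangle+F(y,x)\big),\qquad \varphi^F(x,x^*)=\sup_{y\in X}\big(\langle x^*,y\rangle-F(x,y)\big).$$

In these terms, $M$ is the epigraph of $\varphi^F$ with the sign of the last coordinate reversed, and (4) says that $\varphi_F+q\le0$ at some point.

One could shorten the route of [2, 5] by proving the Burachik–Svaiter criterion with the duality method of [11]. The first stage would still remain: passing to the closed convex hull of $\varphi^F$, computing its conjugate, checking properness and the two lower bounds, and identifying the set where equality holds. Here the only estimate needed before the separation is (5), and no closure is taken.

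The same separation gives [2, Proposition 3.8], which extends a result of [3]. We replace $q$ by a function built from a convex function $g$ and its conjugate $g^*(y^*)=\sup_y(\langle y^*,y\rangle-g(y))$. Martínez-Legaz [8] used substitutions of this kind to generalize Rockafellar's surjectivity theorem.

**Proposition 3.2:** *Let $F$ be a monotone bifunction on a reflexive space $X$, with $F(y,\cdot)$ convex and lsc for each $y\in D(F)$. Call $(\bar x,\psi)$ admissible if $\bar x\in X$, $\psi$ is a convex lsc function on $X$, $\psi(\bar x)=0$, $\operatorname{int}(\operatorname{dom}\psi)\cap D(F)\neq\emptyset$, and*

$$F(y,\bar x)\le\psi(y),\quad\forall y\in D(F).$$

*The following conditions are equivalent.*

*(i) $F$ is BO-maximal monotone.*

*(ii) For every admissible $(\bar x,\psi)$ there is $v^*\in\partial\psi(\bar x)$ such that $F(\bar x,y)+\langle v^*,y-\bar x\rangle\ge0$ for all $y\in X$.*

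*(iii) For every admissible $(\bar x,\psi)$ one has $F(\bar x,y)+\psi(y)\ge0$ for all $y\in X$.*

**Proof:** The subgradient inequality gives (ii) $\Rightarrow$ (iii). If $(x,x^*)$ satisfies (3), then (iii) with $\bar x=x$ and $\psi(y)=-\langle x^*,y-x\rangle$ gives $x^*\in A^F(x)$. So (iii) $\Rightarrow$ (i).

Assume (i) and let $(\bar x,\psi)$ be admissible. After a translation, $\bar x=0$. The function $\psi$ is proper, being convex, lsc and finite at $0$. Set

$$g=\psi+\tfrac12\|\cdot\|^2,\qquad p(y,y^*)=g(y)+g^*(-y^*).$$

The definition of $g^*$ gives $p(y,y^*)\ge-\langle y^*,y\rangle$, the analogue of (2).

We have $g^*\ge-g(0)=0$. Since $\psi$ has a continuous affine minorant, $g^*$ is bounded above on bounded sets, and is therefore continuous. Also, $g$ is continuous on $\operatorname{int}(\operatorname{dom}\psi)$, as it is a proper convex lsc function on a Banach space. By (A), a point $y_0\in\operatorname{int}(\operatorname{dom}\psi)\cap D(F)$ is the first coordinate of some $(y_0,y_0^*,a_0)\in M$, and $p$ is finite and continuous at $(y_0,y_0^*)$.

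The proof of Lemma 2.3 thus applies with $p$ in place of $q$. Since $g^{**}=g$ by (A), relation (6) becomes $c\ge g^*(-x^*)+g(x)=p(x,x^*)$. We obtain $(x,x^*)$ with $p(x,x^*)$ finite and

$$F(y,x)+\langle x^*,y\rangle+p(x,x^*)\le0,\quad\forall y\in X.$$

This implies (3), so $x^*\in A^F(x)$. In particular $x\in D(F)$ and $-\langle x^*,x\rangle\le F(x,0)\le\psi(x)$. Taking $y=x$ gives

$$F(x,x)+\big(\langle x^*,x\rangle+\psi(x)\big)+\tfrac12\|x\|^2+g^*(-x^*)\le0 .$$

All four terms are nonnegative, so $x=0$ and $g^*(-x^*)=0$. For $y\in X$ and $0<t\le1$ it follows that

$$t\langle-x^*,y\rangle\le g(ty)\le t\psi(y)+\tfrac12t^2\|y\|^2 .$$

Dividing by $t$ and letting $t\to0$ yields $-x^*\in\partial\psi(0)$. Since $x^*\in A^F(0)$, condition (ii) holds with $v^*=-x^*$. $\square$

The proof of this proposition in [2] uses Theorem 3.1, the maximal monotonicity of $\partial\psi$, a density result for the domain of $A^F$ from [7], and the sum theorem for maximal monotone operators. None of these is needed above.
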